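\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\Pbar}{\overline{\mathbf P}}
\newcommand{\Psq}{\overline{\mathbf P^2}}
\newcommand{\gs}{\gamma^\star}
\allowdisplaybreaks

\begin{document}

\title{The Round Complexity of Decentralized Spectral Optimization:
Near-Optimal Aggregation Weights over Unreliable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

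\begin{abstract}
The convergence of decentralized machine learning (DML) depends on the spectral gap of the expected mixing matrix, and hence on the aggregation weights. This paper determines, up to polylogarithmic factors, the worst-case number of rounds that devices need to find near-optimal weights over their own unreliable links. We consider $N$ synchronous devices and symmetric links that fail independently from round to round with fixed, possibly unequal probabilities. Each device knows its index, $N$, the reliabilities of its own links, and a common lower bound $q_0\ge0$ on all nonzero reliabilities. Let $\gs$ be the largest gap attainable with symmetric doubly stochastic weights. We give an algorithm that sends one bit per link direction per round and, with high probability, finds weights with gap at least $(1-\epsilon)\gs$ in $\tO(\min\{1/\gs,1/\sqrt{q_0\gs}\})$ rounds. Here $\tO$ hides a polynomial in $1/\epsilon$ and $\log(N/\gs)$. For constant $q_0$, solving the design problem thus costs, up to this factor, as much as one run of Chebyshev-accelerated consensus with its solution. The main tool is a locally computable convex energy that tracks the best response over all weight matrices and yet has polylogarithmic smoothness. A matching lower bound holds on tori for every constant approximation factor, even with unbounded messages.
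\end{abstract}

\section{Introduction}

In decentralized machine learning (DML), devices alternate local training with weighted averaging of their neighbors' models~\cite{lian,koloskova}. No server is involved, which suits sensor networks, ad hoc networks, and satellite constellations. Links in such systems fail often, and some fail far more often than others. The aggregation weights determine how well the surviving links are used~\cite{ye,zhai}.

\subsection{Motivation and Challenges}

Zhai, Hu, Ni, Yuan, and Wang~\cite{zhai} relate the convergence of DML under random link failures to the spectrum of the mixing process. They propose that the devices themselves maximize the spectral gap of the expected mixing matrix. Their method takes subgradient steps and obtains the eigenvector for each step by a Chebyshev iteration. Its cost is expressed through the numbers of outer and inner iterations, which are inputs. This leaves a basic question: \emph{how many rounds does a network need to find its own optimal weights?} If design takes much longer than mixing, it can consume the time it was meant to save.

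Three difficulties arise. First, the optimal gap $\gs$ is often small, so a useful solution must have additive error well below $\gs$. Second, the problem is circular: spectral information is gathered by mixing, and the network may mix slowly until it has good weights. Third, the optimization itself runs over the failing links. One exact multiplication by the expected mixing matrix must wait for the least reliable link in use.

\subsection{Related Work}

With reliable links, the design problem is the fastest mixing Markov chain problem of Boyd, Diaconis, and Xiao~\cite{bdx}; see~\cite{survey} for a recent account of weight design. Boyd et al.~\cite{gossip} proposed a distributed subgradient method for its gossip version, using the decentralized eigenvector routine of Kempe and McSherry~\cite{km}. The method of~\cite{zhai} has the same two-loop structure. The standard analysis of subgradient steps gives a number of outer iterations quadratic in the inverse additive error. Other distributed approaches minimize a Schatten norm~\cite{schatten} or apply ADMM~\cite{admm}. We know of no earlier matching upper and lower bounds on the number of rounds. Accelerated consensus methods, including recent ones for varying networks~\cite{wave}, take the weights as given.

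Matrix multiplicative weights~\cite{ak,cdst} offer a stronger baseline. Applied directly, they take $\tO(1/\gs)$ iterations, each evaluating a matrix exponential with $\tO(1/\sqrt{\gs})$ matrix--vector products. The total is $\tO((\gs)^{-3/2})$ products, before link failures are counted. The same exponent $3/2$ appears in the structured preconditioning algorithms of Jambulapati et al.~\cite{jlmsst}. Lau, Tung, and Wang~\cite{ltw} give fast centralized approximation algorithms for reweighted eigenvalues and graph partitioning based on maximum flows.

Our algorithm borrows several ideas. The outer loop is sketched matrix multiplicative weights~\cite{ak}, with an inner problem that keeps the responses bounded, as in the cut--matching game~\cite{krv}. Vertex prices appear in the dual of the fastest mixing problem~\cite{roch,otz}, and power-law responses to prices appear in distributed fair packing~\cite{msz}. Smoothing followed by acceleration is due to Nesterov~\cite{nesterov}. Resolvents of nonlinear Laplacians are studied in~\cite{hyper}. Evaluating different parts of an objective at different frequencies is gradient sliding~\cite{sliding}. The new central step is the energy in Lemmas~\ref{lem:energy} and~\ref{lem:price}, which lets the entire design run at the accelerated rate.

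\subsection{Contribution}

We work with the symmetric link model of~\cite{zhai}. Devices are synchronous and indexed. They know $N$, their own link reliabilities, and a lower bound $q_0\ge 0$ on all nonzero reliabilities. The contributions are as follows.
\begin{itemize}
\item \textit{Design at the accelerated rate:} With high probability, the devices find exactly feasible weights with gap at least $(1-\epsilon)\gs$ in $\tO(\min\{1/\gs,1/\sqrt{q_0\gs}\})$ rounds of one-bit messages. For constant $q_0$, this lowers the exponent $3/2$ above to $1/2$. For arbitrary reliabilities, design takes $\tO(1)$ relaxation times of the optimal matrix. The value $\gs$ need not be known.
\item \textit{A smooth best-response energy:} The largest disagreement energy over all feasible weights is a nonsmooth function of the device states. We approximate it by a convex function with polylogarithmic smoothness. Its gradient follows from a contractive exchange of scalar prices between neighbors.
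\item \textit{A matching lower bound:} The dependence on both $\gs$ and $q_0$ is optimal in the worst case, up to polylogarithmic factors. This holds for every constant approximation factor and any message size.
\end{itemize}

Section~II gives the model, and Section~III states the results. Section~IV develops the algorithm. Section~V concludes, and the appendices contain the remaining proofs.

\textbf{Notation:} $\m X_i$ is row $i$ of $\m X$, $\langle\m X,\m Y\rangle=\tr(\m X^\top\m Y)$, and $\preceq$ is the semidefinite order. The Euclidean, spectral, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_F$. We put $\bPi=\m I-\m1\m1^\top/N$ and write $\rho(\cdot)$ for the largest eigenvalue modulus on $\m1^\perp$. For a pair $e=\{i,j\}$, $\bchi_e$ is the difference of the $i$-th and $j$-th coordinate vectors. A Laplacian is a nonnegative combination of the matrices $\bchi_e\bchi_e^\top$ over all pairs. A function is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz. Euler's number is $\ee$.

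\section{System Model}

\subsection{DML over Unreliable Links}

There are $N\ge2$ devices. A pair $e=\{i,j\}$ has reliability $q_e\in[0,1]$ and is a \emph{link} if $q_e>0$. The links form a connected graph. Let $m_e^{(t)}\in\{0,1\}$ indicate that $e$ is up in round $t$, so that $\mathbb E[m_e^{(t)}]=q_e$.

A weight vector $\m a\ge0$ assigns a weight $a_e$ to each link. The \emph{load} of device $i$ is $d_i(\m a)=\sum_{e\ni i}a_e$. We call $\m a$ \emph{feasible} if all loads are at most one. Adding self-weights $1-d_i(\m a)$ then gives a symmetric doubly stochastic aggregation matrix. In the protocol of~\cite{zhai}, a device substitutes its own model for any model it fails to receive. The mixing matrix and its mean are therefore
\begin{equation}
\m P^{(t)}=\m I-\sum_e m_e^{(t)}a_e\bchi_e\bchi_e^\top,\qquad
\Pbar=\m I-\m L(\m a),\qquad
\m L(\m a):=\sum_e q_ea_e\bchi_e\bchi_e^\top .
\end{equation}
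We repeatedly use the standard bound
\begin{equation}\label{eq:deg}
\m L(\m a)\preceq 2\Big(\max_i\sum_{e\ni i}q_ea_e\Big)\bPi .
\end{equation}

\subsection{Spectral Design Problem}

The problem addressed by the algorithm of~\cite{zhai} is to minimize $\rho(\Pbar)$ over feasible weights. Its optimal gap is
\begin{equation}\label{eq:problem}
\gs=\max_{\m a\ \text{feasible}}\big(1-\rho(\Pbar)\big)\in(0,1].
\end{equation}
For $\gamma\in(0,1]$, the gap of $\m a$ is at least $\gamma$ exactly when
\begin{equation}\label{eq:lmi}
\gamma\bPi\preceq\m L(\m a)\preceq(2-\gamma)\m I .
\end{equation}
A decentralized algorithm must leave each device with the weights of its own links. We count communication rounds. Local computation is exact and is not counted.

\section{Round Complexity of Spectral Optimization}

\begin{assumption}[Links]\label{as:links}
Rounds are synchronous. Link states in different rounds are independent, and they are independent of the devices' random choices. A link that is up carries one bit in each direction. A link that is down carries nothing.
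\end{assumption}

\begin{assumption}[Local Knowledge]\label{as:know}
Device $i$ knows its index, $N$, the accuracy $\epsilon\in(0,1)$, and $q_e$ for all $e\ni i$. All devices know a number $q_0\in[0,1]$ such that $q_e\ge q_0$ for every link.
\end{assumption}

Different links may be correlated within a round. The choice $q_0=0$ is always allowed.

\begin{theorem}[Decentralized Design]\label{thm:upper}
Under Assumptions~\ref{as:links} and~\ref{as:know}, the following holds with probability at least $1-1/N$. Algorithm~\ref{alg:main} stops at all devices within
\begin{equation}\label{eq:main}
\min\Big\{\frac1{\gs},\ \frac1{\sqrt{q_0\gs}}\Big\}\cdot
\mathrm{poly}\Big(\frac1\epsilon,\ \log\frac N{\gs}\Big)
\end{equation}
rounds, and it outputs feasible weights with $1-\rho(\Pbar)\ge(1-\epsilon)\gs$.
\end{theorem}
\begin{proof}
See Section~IV and Appendix~B.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
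Let $k\ge3$ and $h\ge\log_2k$ be integers, let $D=2h+2$, and let $q\in(0,1]$. Consider the $k$-dimensional torus with side lengths $kD,D,\dots,D$, whose links are up independently with probability $q$. Then
\begin{equation}
\frac{2q}{(kD)^2}\le\gs\le\frac{2\pi^2q}{(kD)^2}.
\end{equation}
Take any randomized algorithm with the knowledge in Assumption~\ref{as:know} and with unbounded messages. For some assignment of indices to devices, the probability that it outputs feasible weights with gap greater than $16\gs/k$ within $1/(33k^2\sqrt{q\gs})$ rounds is at most $1/2$.
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

To compare the theorems, fix any approximation factor and choose a large enough constant $k$. Given $q_0\in[0,1]$ and $\gamma\in(0,1]$, take $q=\max\{q_0,\gamma\}$ and $h=\lceil\sqrt{q/\gamma}+\log_2k\rceil$. Then $\gs=\Theta(\gamma)$ and $\log N=\mathcal O(\log(2/\gamma))$, and the lower bound is a constant multiple of the first factor in~\eqref{eq:main}.

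The learning bounds of~\cite{koloskova,zhai} depend on the weights through $\Psq=\mathbb E[(\m P^{(t)})^2]$. A standard comparison transfers Theorem~\ref{thm:upper} to this quantity.

\begin{corollary}[Second-Order Gap]
On the event in Theorem~\ref{thm:upper}, halving the output weights gives $1-\rho(\Psq)\ge(1-\epsilon)\gs/2$. No feasible weights give more than $2\gs$.
\end{corollary}
\begin{proof}
With halved weights, $\m0\preceq\m P^{(t)}\preceq\m I$, so $\Psq\preceq\Pbar$. For any feasible weights, $\Psq\succeq\Pbar^{\,2}$, so $\rho(\Psq)\ge(1-\gs)^2$.
\end{proof}

\section{Decentralized Aggregation Optimization}

\subsection{Problem Formulation}

The algorithm tries a decreasing sequence of target gaps. Fix one target $\gamma\in(0,1]$ and set
\begin{equation}\label{eq:par}
\delta=\frac\epsilon{80},\quad
p=\Big\lceil\frac1\delta\ln\frac{9N}{\delta\gamma}\Big\rceil,\quad
\theta=\max\{q_0,\delta\gamma\},\quad
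K=p^8,\quad
r=\Big\lceil\frac{8p}{\delta^2}\Big\rceil .
\end{equation}
Then $p\ge500$, $1/\delta\le p$, and $9N/(\delta\gamma)\le\ee^{\delta p}$. In this section, $\tO$ hides a fixed power of $p$. We process the target in $\tO(1/\sqrt{\theta\gamma})$ rounds, on a schedule known to all devices. State matrices have size $N\times r$, and device $i$ holds row $i$.

Links with $q_e<\theta$ are given weight zero. From now on, sums over links include only the retained ones. Suppose that $\gamma\le\gs$, and let $\m a^\circ$ be an optimizer of~\eqref{eq:problem} restricted to the retained links. Every discarded link has $q_e<\delta\gamma$, so~\eqref{eq:deg} and~\eqref{eq:lmi} give
\begin{equation}\label{eq:comp}
(1-2\delta)\gamma\bPi\preceq\m L(\m a^\circ)\preceq(2-\gamma)\m I .
\end{equation}
The vector $\m a^\circ$ is used only in the analysis.

We group the retained links into the classes
\begin{equation}
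\mathcal C_\ell=\{e:\theta K^{\ell-1}\le q_e<\theta K^\ell\},\qquad
\ell=1,\dots,J,\qquad J=1+\lfloor\log_K(1/\theta)\rfloor\le p .
\end{equation}
A bit sent over a link of reliability at least $q$ is repeated for $\lceil\lambda/q\rceil$ rounds, so it is lost with probability at most $\ee^{-\lambda}$. Appendix~B chooses $\lambda=\mathcal O(p)$. Until then, we assume that no bit is lost. Exchanging one bit over all links of $\mathcal C_\ell$ thus takes $\tO(1/(\theta K^{\ell-1}))$ rounds.

\subsection{Resolvent Reformulation}

The eigenvalues of $\m L(\m a)$ can be of order $1/\gamma$ times the target. This ratio is what slows multiplicative weights. We remove it by working with
\begin{equation}
\m R(\m a)=\m L(\m a)\big(\m L(\m a)+\gamma\m I\big)^{-1}.
\end{equation}
The left inequality in~\eqref{eq:lmi} is equivalent to $\m R(\m a)\succeq\frac12\bPi$.

\begin{lemma}\label{lem:res}
For every $\m a\ge0$, the matrix $\m R(\m a)$ is a Laplacian with $\m R(\m a)\preceq\bPi$, and
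\begin{equation}\label{eq:var}
\langle\m G,\m R(\m a)\m G\rangle
=\min_{\m X}\Big\{\tfrac1\gamma\langle\m X,\m L(\m a)\m X\rangle+\|\m X-\m G\|_F^2\Big\}.
\end{equation}
The map $\m R$ is monotone and concave in the semidefinite order. Moreover, $\m R(\ee^{-s}\m a)\succeq\m R(\m a)-s\bPi$ for $s\ge0$.
\end{lemma}
\begin{proof}
The matrix $\m L(\m a)+\gamma\m I$ is a nonsingular M-matrix, so its inverse is entrywise nonnegative. Hence $\m R(\m a)=\m I-\gamma(\m L(\m a)+\gamma\m I)^{-1}$ has nonpositive off-diagonal entries and zero row sums. Diagonalizing $\m L(\m a)$ gives the bound and~\eqref{eq:var}. The right side of~\eqref{eq:var} is a minimum of nondecreasing affine functions of $\m a$, which gives monotonicity and concavity. Since $\m R(\m0)=\m0$, concavity yields $\m R(\ee^{-s}\m a)\succeq\ee^{-s}\m R(\m a)\succeq\m R(\m a)-s\bPi$.
\end{proof}

\subsection{A Smooth Best-Response Energy}

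We will maximize~\eqref{eq:var} over the weights, less a linear cost. Exchanging the maximum and the minimum leads to the function
\begin{equation}\label{eq:nonsmooth}
\m X\mapsto\max_{\m a\ \text{feasible}}\sum_ea_e\big(g_e(\m X)-c_e\big),\qquad
g_e(\m X):=\frac{q_e}\gamma\|\m X_i-\m X_j\|^2 .
\end{equation}
This is the value of a fractional matching problem, and it is not smooth. We smooth each link at the scale of the prices at its own endpoints. This loses only a factor $\mathcal O(p)$ in smoothness, compared with the quadratic energy of fixed weights.

Fix a set $\mathcal C$ of links with reliabilities at most $\bar q$, and costs $c_e\ge1$. In this subsection and the next, sums run over $\mathcal C$. Put $\beta=1+\delta/2$ and $\kappa=\beta(p-1)$. For prices $\m v\in\mathbb R^N_{\ge0}$, let $s_e=c_e^{1/\beta}+v_i+v_j$, and define
\begin{equation}\label{eq:energy}
f(\m X)=\frac1{2p}\min_{\m v\ge0}\Big\{(p-1)\sum_iv_i^\beta+\sum_eg_e(\m X)^ps_e^{-\kappa}\Big\}.
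\end{equation}
The expression in braces is strictly convex and coercive in $\m v$. Its derivative in $v_i$ is nonpositive at $v_i=0$. Its unique minimizer is therefore characterized by
\begin{equation}\label{eq:kkt}
v_i^{\beta-1}=\sum_{e\ni i}g_e^ps_e^{-\kappa-1},\qquad i=1,\dots,N.
\end{equation}
At this minimizer, put $\sigma_e=g_e/s_e^\beta$ and $\omega_e=\sigma_e^{p-1}$. We call $\bom=\bom(\m X)$ the \emph{response} to $\m X$.

\begin{lemma}\label{lem:energy}
The following statements hold for every $\m X$.
\begin{enumerate}
\item[(a)] $\sum_{e\ni i}\sigma_e^p\le1$ and $\ee^{-\delta}\omega_e\le\sigma_e^p+\delta/N$. In particular, $d_i(\bom)\le2$.
\item[(b)] Every feasible $\m a$ satisfies $\sum_ea_e(\ee^{-\delta}g_e-c_e)\le\sum_e(\omega_eg_e-\sigma_e^pc_e)$.
\item[(c)] The function $f$ is convex, is minimized at $\m0$, and is $(8p\bar q/\gamma)$-smooth. Its gradient is $\nabla f(\m X)=\m L(\bom)\m X/\gamma$.
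\end{enumerate}
\end{lemma}
\begin{proof}
(a) Equation~\eqref{eq:kkt} reads
\begin{equation}\label{eq:kkt2}
v_i^{\beta-1}=\sum_{e\ni i}\sigma_e^ps_e^{\beta-1}.
\end{equation}
Since $s_e>v_i$, the first claim follows; if $v_i=0$, all terms vanish. If $\sigma_e\ge\ee^{-\delta}$, then $\ee^{-\delta}\omega_e\le\sigma_e^p$. Otherwise $\ee^{-\delta}\omega_e\le\ee^{-\delta p}\le\delta/N$. Summing gives $d_i(\bom)\le\ee^\delta(1+\delta)\le2$.

(b) By (a), $\sigma_e\le1$. The power mean inequality and $3^{\beta-1}\le\ee^\delta$ then give
\[
g_e\le s_e^\beta\le\ee^\delta\big(c_e+v_i^\beta+v_j^\beta\big).
\]
As $\m a$ is feasible, the left side of (b) is at most $\sum_iv_i^\beta$. Multiplying~\eqref{eq:kkt2} by $v_i$ and summing, we obtain
\[
\sum_iv_i^\beta=\sum_e\sigma_e^p\big(s_e-c_e^{1/\beta}\big)s_e^{\beta-1}
\le\sum_e\sigma_e^p\big(s_e^\beta-c_e\big)=\sum_e(\omega_eg_e-\sigma_e^pc_e).
\]

(c) Clearly $f\ge0=f(\m0)$. In the variables $y_i=v_i^\beta$, the quantity $S_e=s_e^\beta=(c_e^{1/\beta}+y_i^{1/\beta}+y_j^{1/\beta})^\beta$ is positive and concave, because $1/\beta<1$. The function $(g,S)\mapsto g^p/S^{p-1}$ is jointly convex, nondecreasing in $g\ge0$, and nonincreasing in $S>0$. Since $g_e$ is convex, the expression in~\eqref{eq:energy} is jointly convex in $(\m X,\m y)$. Thus $f$ is convex.

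Fix $\m X$, and let $\bar f$ be the polynomial obtained by freezing $\m v$ at its minimizer for $\m X$. Then $f\le\bar f$, with equality at $\m X$. Every subgradient of $f$ at $\m X$ must therefore equal $\nabla\bar f(\m X)=\m L(\bom)\m X/\gamma$.

The Hessian of $\m z\mapsto\|\m z\|^{2p}/(2p)$ is at most $(2p-1)\|\m z\|^{2p-2}\m I$. For any direction $\m U$, part (a) and~\eqref{eq:deg} give
\begin{align*}
\limsup_{t\to0}\frac{f(\m X+t\m U)+f(\m X-t\m U)-2f(\m X)}{t^2}
&\le\nabla^2\bar f(\m X)[\m U,\m U]\\
&\le\frac{2p-1}\gamma\langle\m U,\m L(\bom)\m U\rangle
\le\frac{8p\bar q}\gamma\|\m U\|_F^2 .
\end{align*}
A continuous function of one variable whose upper second symmetric derivative is everywhere nonnegative is convex. Applying this along lines shows that $(4p\bar q/\gamma)\|\m X\|_F^2-f(\m X)$ is convex. Together with the convexity of $f$, this is the stated smoothness.
\end{proof}

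\subsection{Distributed Price Computation}

Accelerated methods need accurate gradients, so a rough solution of~\eqref{eq:kkt} would not suffice. The choice $\beta>1$ makes the natural local iteration a contraction.

\begin{lemma}\label{lem:price}
Suppose that both endpoints of each $e\in\mathcal C$ know $c_e$, and that $\|\m X\|_F\le\ee^{2p^3}$. By exchanging $\tO(1)$ bits over each link of $\mathcal C$, the devices obtain:
\begin{enumerate}
\item[(a)] a rounding $\m X'$ of $\m X$ with $\|\m X'-\m X\|_F\le\ee^{-3p^3}$;
\item[(b)] each $\omega_e(\m X')$ to relative error $\ee^{-5p^3}$, with the same value at both endpoints;
\item[(c)] $\nabla f(\m X)$ to Frobenius error $\ee^{-2p^3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Neighbors exchange their rounded rows and compute $g_e=g_e(\m X')$. They start from $\m v=\m0$. In each step, every device $i$ replaces its price by the unique $t\ge0$ satisfying
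\begin{equation}\label{eq:br}
t^{\beta-1}=\sum_{e=\{i,j\}}g_e^p\big(c_e^{1/\beta}+t+v_j\big)^{-\kappa-1}.
\end{equation}
If all its $g_e$ vanish, then $t=0$ for every $\m v$. Otherwise $t>0$, and implicit differentiation gives
\[
\sum_j\Big|\frac{\partial t}{\partial v_j}\Big|=\frac S{(\beta-1)t^{\beta-2}+S},\qquad
S=(\kappa+1)\sum_{e=\{i,j\}}g_e^p\big(c_e^{1/\beta}+t+v_j\big)^{-\kappa-2}.
\]
By~\eqref{eq:br}, $S\le(\kappa+1)t^{\beta-2}$. The update therefore contracts the maximum norm by the factor
\[
\frac{\kappa+1}{\kappa+\beta}=1-\frac{\beta-1}{\beta p}\le1-\frac\delta{4p}.
\]
Equation~\eqref{eq:br} also gives $t^{\beta p}\le N\max_eg_e^p$, so all prices are at most $\ee^{\mathcal O(p^3)}$. Round each new price to accuracy $\ee^{-7p^3}$. The rounding errors accumulate to at most $4p/\delta$ times this value. After $\mathcal O(p^4/\delta)$ steps, each using $\mathcal O(p^3)$ bits, every price is within $\ee^{-6p^3}$ of the solution.

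Since $s_e\ge1$ and $\omega_e=g_e^{p-1}s_e^{-\kappa}$, this proves (b). Each device then evaluates its row of the gradient in Lemma~\ref{lem:energy}(c). The error is at most
\[
(8p/\gamma)\ee^{-3p^3}+(4/\gamma)\ee^{-5p^3}\|\m X'\|_F\le\ee^{-2p^3}.\qedhere
\]
\end{proof}

\subsection{Acceleration over Links of Unequal Reliability}

An unreliable class is slow to query. By Lemma~\ref{lem:energy}(c), its energy is also smoother, so it needs fewer queries. Put $\Lambda_\ell=16p\theta K^\ell/\gamma$ for $\ell=1,\dots,J$.

\begin{lemma}\label{lem:solver}
For $\ell=1,\dots,J$, let $f_\ell$ be convex, minimized at $\m0$, and $(\Lambda_\ell/2)$-smooth. Suppose that $\nabla f_\ell$ can be evaluated as in Lemma~\ref{lem:price}(c), with $\tO(1)$ bits per link of $\mathcal C_\ell$. If $\|\m G\|_F\le\ee^{p^3}$, the minimizer of
\begin{equation}\label{eq:psi}
\Psi(\m X)=\sum_{\ell=1}^Jf_\ell(\m X)+\tfrac12\|\m X-\m G\|_F^2
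\end{equation}
can be computed to Frobenius error $\ee^{-p^3}$ in $\tO(1/\sqrt{\theta\gamma})$ rounds. The function $\Psi$ is $\ee^{p/2}$-smooth.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

Call $\m b\ge0$ \emph{admissible} if its restriction to each class has loads at most $2$. For such $\m b$, take $f_\ell=\frac12\sum_{e\in\mathcal C_\ell}b_eg_e$. The minimizer of~\eqref{eq:psi} is then $\m G-\m R(\m b)\m G$, so Lemma~\ref{lem:solver} lets the devices multiply by $\m R(\m b)$. With the energies~\eqref{eq:energy}, the same solver optimizes the weights.

\begin{lemma}\label{lem:oracle}
Let $\|\m G\|_F\le\ee^{p^3}$, and let the costs $c_e\ge1$ be known at both endpoints. In $\tO(1/\sqrt{\theta\gamma})$ rounds, the devices find an admissible $\m b$ such that every feasible $\m a$ on the retained links satisfies
\begin{equation}\label{eq:oracle}
\langle\m G,\m R(\m b)\m G\rangle-\m c^\top\m b
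\ge\langle\m G,(\m R(\m a)-3\delta\bPi)\m G\rangle-\m c^\top\big(\m a+\tfrac\delta N\m1\big)-1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $f_\ell$ be the energy~\eqref{eq:energy} of $\mathcal C_\ell$. Apply Lemma~\ref{lem:solver}, and let $\m X$ be its output, rounded as in Lemma~\ref{lem:price}(a). Then $\|\nabla\Psi(\m X)\|_F\le1$. Let $\bom$ and $\sigma_e$ collect the responses of all classes to $\m X$. By Lemma~\ref{lem:price}(b), the endpoints of each link agree on a value $b_e\in[\ee^{-2\delta}\omega_e,\ee^{-\delta}\omega_e]$. By Lemma~\ref{lem:energy}(a), $\m b$ is admissible and $b_e\le\sigma_e^p+\delta/N$.

With weights $\bom$, the quadratic in~\eqref{eq:var} is $2$-strongly convex and has gradient $2\nabla\Psi(\m X)$ at $\m X$. Its value at $\m X$ thus exceeds its minimum by at most $1$. Using Lemma~\ref{lem:energy}(b) in each class, and then~\eqref{eq:var}, gives
\begin{align*}
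\langle\m G,\m R(\bom)\m G\rangle+1-\sum_e\sigma_e^pc_e
&\ge\sum_e(\omega_eg_e-\sigma_e^pc_e)+\|\m X-\m G\|_F^2\\
&\ge\sum_e\ee^{-\delta}a_eg_e+\|\m X-\m G\|_F^2-\m c^\top\m a\\
&\ge\langle\m G,\m R(\ee^{-\delta}\m a)\m G\rangle-\m c^\top\m a .
\end{align*}
Finally, Lemma~\ref{lem:res} gives $\m R(\m b)\succeq\m R(\bom)-2\delta\bPi$ and $\m R(\ee^{-\delta}\m a)\succeq\m R(\m a)-\delta\bPi$.
\end{proof}

\subsection{Overall Decentralized Algorithm}

The outer loop enforces the two inequalities in~\eqref{eq:lmi} and the load constraints. Put $\eta=\delta/(16p^2)$ and $T=\lceil p/\eta\rceil=\tO(1)$. Given admissible vectors $\m b^{(0)},\dots,\m b^{(n-1)}$, where $n\le T$, define
\begin{align}
\m Y&=\exp\Big(\eta\sum_{s<n}\big(\tfrac12\m I-\m R(\m b^{(s)})\big)\Big),\notag\\
\m Z&=\exp\Big(\eta\sum_{s<n}\big(\m L(\m b^{(s)})-(2-\gamma)\m I\big)\Big),\label{eq:YZu}\\
u_i&=\exp\Big(\eta\sum_{s<n}\big(d_i(\m b^{(s)})-1\big)\Big).\notag
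\end{align}
Admissible vectors have loads at most $2J\le2p$, so every summand in~\eqref{eq:YZu} has norm at most $4p$. The potential is
\begin{equation}
\Phi_n=\tr(\m Y\bPi)+\tr\m Z+\sum_iu_i .
\end{equation}
Device $i$ knows $u_i$. The matrices $\m Y$ and $\m Z$ are accessed through random probes.

\begin{lemma}\label{lem:probe}
In $\tO(1/\sqrt{\theta\gamma})$ rounds, the devices compute $\m G$ and $\m H$, with $\tO(1)$ bits per row and Frobenius norms at most $\ee^{p^3}$. With probability at least $1-2N^2\ee^{-p}$, all Laplacians $\m Q\preceq2\m I$ simultaneously satisfy
\begin{equation}\label{eq:jl}
\begin{aligned}
|\langle\m G,\m Q\m G\rangle-\tr(\m Y\m Q)|&\le\delta\tr(\m Y\m Q)+1,\\
|\langle\m H,\m Q\m H\rangle-\tr(\m Z\m Q)|&\le\delta\tr(\m Z\m Q)+1,
\end{aligned}
\end{equation}
and the second inequality also holds for $\m Q=\m I$.
\end{lemma}
\begin{proof}
The devices draw a fresh $N\times r$ matrix $\bXi$ with independent uniform entries $\pm r^{-1/2}$. For a fixed vector $\m z$, the sign version of the Johnson--Lindenstrauss lemma~\cite{achlioptas} states that
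\[
\Pr\big(|\|\m z^\top\bXi\|^2-\|\m z\|^2|>\delta\|\m z\|^2\big)\le2\exp\big(-r(\delta^2/4-\delta^3/6)\big)\le2\ee^{-p}.
\]
Apply this to $\m Y^{1/2}\bchi_e$ and $\m Z^{1/2}\bchi_e$ for all pairs $e$, and to the columns of $\m Z^{1/2}$. These are $N^2$ vectors. Taking nonnegative combinations proves the inequalities for $\m Y^{1/2}\bXi$ and $\m Z^{1/2}\bXi$, without the additive $1$.

Both matrices have the form $\exp(\m S)\bXi$ with $\|\m S\|_2\le\frac52p^2$, so their Frobenius norms are at most $\ee^{3p^2}$. It therefore suffices to compute them to error $\ee^{-4p^2}$. The Taylor series truncated at degree $20p^2$ has error at most $\ee^{-19p^2}$. Each term requires at most $T$ multiplications by matrices $\m R(\m b^{(s)})$ or $\m L(\m b^{(s)})$. The former use Lemma~\ref{lem:solver}. The latter use one exchange of rounded rows, which takes $\tO(1/\theta)$ rounds, and $1/\theta\le1/\sqrt{\delta\theta\gamma}$.

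Each product with $\m S$ has error at most $2p\,\ee^{-p^3}$. Its effect on the Taylor sum is amplified by at most $\exp\|\m S\|_2$. The total error, including a final rounding, is below $\ee^{-4p^2}$.
\end{proof}

The next weight vector will depend on $\m G$. Still,~\eqref{eq:jl} applies to its matrix $\m R$, because that matrix is a Laplacian. The link costs are
\begin{equation}\label{eq:cost}
c_e=\lceil u_i\rceil+\lceil u_j\rceil+(1+2\delta)q_e\big(\|\m H_i-\m H_j\|^2+1\big),
\end{equation}
and both endpoints obtain them by one exchange. Algorithm~\ref{alg:main} combines these steps, using the threshold $\Theta=\ee^{14\eta\delta T}$.

\begin{algorithm}[t]
\caption{Decentralized Design of Aggregation Weights}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$\gamma=1,\ 1-\delta,\ (1-\delta)^2,\dots$}
\STATE Set the parameters~\eqref{eq:par} and form the link classes.
\FOR{$n=0$ to $T-1$}
\STATE Compute the probes $\m G,\m H$ by Lemma~\ref{lem:probe} and the costs~\eqref{eq:cost}.
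\STATE Compute $\m b^{(n)}$ from $\m G$ and $\m c$ by Lemma~\ref{lem:oracle}.
\ENDFOR
\STATE Compute probes $\m G,\m H$ for $n=T$.
\STATE Grow a tree from device $1$ for a fixed time (Appendix~B). Use it to count the devices reached and to evaluate $\widehat\Phi=\|\bPi\m G\|_F^2+\|\m H\|_F^2+\sum_i\lceil u_i\rceil$.
\IF{the tree contains $N$ devices and $\widehat\Phi\le\Theta/2$}
\STATE Broadcast acceptance, output $\m a=\frac1{(1+14\delta)T}\sum_{n<T}\m b^{(n)}$, and stop.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Feasibility and Optimality Guarantee}

\begin{lemma}\label{lem:pot}
Suppose that the conclusion of Lemma~\ref{lem:probe} holds in every iteration for the target $\gamma$.
\begin{enumerate}
\item[(a)] If $\gamma\le\gs$, then $\Phi_T\le\Theta/9$.
\item[(b)] For any $\gamma\in(0,1]$, if $\Phi_T\le\Theta$, then the vector $\m a$ in Algorithm~\ref{alg:main} is feasible and has gap at least $(1-70\delta)\gamma$.
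\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix an iteration $n$ and write $\m b=\m b^{(n)}$. Define
\[
\tau=\tr(\m Y\bPi),\qquad B=\sum_iu_i+(2-\gamma)\tr\m Z,\qquad
\bar c_e=u_i+u_j+q_e\bchi_e^\top\m Z\bchi_e .
\]
For every weight vector $\m a$, we have $\bar{\m c}^\top\m a=\sum_iu_id_i(\m a)+\tr(\m Z\m L(\m a))$.

Apply the Golden--Thompson inequality $\tr\ee^{\m S+\m S'}\le\tr(\ee^{\m S}\ee^{\m S'})$ to the matrix terms of the potential, working on $\m1^\perp$ for the first. Use $\ee^x\le1+x+x^2$ for $|x|\le1$, and $(4p\eta)^2=\eta\delta$. This gives
\begin{equation}\label{eq:drift}
\Phi_{n+1}\le(1+\eta\delta)\Phi_n+\eta\Big(\frac\tau2-\tr(\m Y\m R(\m b))+\bar{\m c}^\top\m b-B\Big).
\end{equation}

By~\eqref{eq:jl}, $\bar c_e\le c_e\le(1+4\delta)\bar c_e+5$. By~\eqref{eq:comp}, $\bar{\m c}^\top\m a^\circ\le B$ and $\m R(\m a^\circ)\succeq(\frac12-\delta)\bPi$. Also $\bar{\m c}^\top\m1\le NB$, since $\sum_e\bchi_e\bchi_e^\top\preceq N\m I$. The entries of $\m a^\circ+\frac\delta N\m1$ sum to at most $N$, so
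\[
\m c^\top\big(\m a^\circ+\tfrac\delta N\m1\big)\le(1+6\delta)B+5N .
\]
Inequality~\eqref{eq:jl} with $\m Q=\m R(\m b)$ and with $\m Q=\bPi$ gives
\[
\tr(\m Y\m R(\m b))\ge\langle\m G,\m R(\m b)\m G\rangle-\delta\tau-1,\qquad
\|\bPi\m G\|_F^2\ge(1-\delta)\tau-1 .
\]
Combining these bounds with~\eqref{eq:oracle} for $\m a=\m a^\circ$, we obtain
\[
\tr(\m Y\m R(\m b))-\bar{\m c}^\top\m b\ge\big(\tfrac12-6\delta\big)\tau-(1+6\delta)B-7N .
\]
Since $\tau+B\le2\Phi_n$, inequality~\eqref{eq:drift} yields $\Phi_{n+1}\le(1+13\eta\delta)\Phi_n+7\eta N$. Finally, $\Phi_0\le3N$ and $\ee^{\eta\delta T}\ge9N/\delta$, so
\[
\Phi_T\le\ee^{13\eta\delta T}\Big(3N+\frac{7N}{13\delta}\Big)\le\ee^{13\eta\delta T}\frac N\delta\le\frac\Theta9 .
\]

(b) Let $\bar{\m b}$ be the average of the $\m b^{(n)}$. Each eigenvalue and each $u_i$ contributing to $\Phi_T$ is at most $\Theta$. Taking logarithms and using the concavity of $\m R$ gives
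\[
\m R(\bar{\m b})\succeq\big(\tfrac12-14\delta\big)\bPi,\qquad
\m L(\bar{\m b})\preceq(2-\gamma+14\delta)\m I,\qquad
d_i(\bar{\m b})\le1+14\delta .
\]
Thus $\m a=\bar{\m b}/(1+14\delta)$ is feasible, and $\m L(\m a)\preceq(2-\gamma)\m I$ because $2-\gamma\ge1$. The first inequality gives
\[
\m L(\m a)\succeq\frac{(1-28\delta)\gamma}{(1+28\delta)(1+14\delta)}\bPi\succeq(1-70\delta)\gamma\bPi .\qedhere
\]
\end{proof}

\section{Conclusion}

For symmetric links with fixed, locally known reliabilities, we showed that near-optimal aggregation weights can be found in $\tO(\min\{1/\gs,1/\sqrt{q_0\gs}\})$ rounds. For fixed accuracy, this is optimal in the worst case up to polylogarithmic factors. The algorithm replaces repeated eigenvector estimation by a few accelerated minimizations of a smooth energy in which the weights respond to local prices.

The result is asymptotic. The hidden polynomial has high degree, and we have not optimized it or tested the algorithm numerically. The second-order gap $1-\rho(\Psq)$ is optimized only within a factor $4/(1-\epsilon)$. We leave open whether it can be optimized to relative error $\epsilon$ in the same number of rounds.

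\appendices

\section{Proof of Lemma~\ref{lem:solver}}

All matrix norms in this appendix are Frobenius norms. Put $\Lambda_0=1$ and $\bar\Lambda=2\Lambda_J$. By~\eqref{eq:par}, $\Lambda_{\ell-1}\le\Lambda_\ell/2$ and $\bar\Lambda\le32p^9/\gamma\le\ee^{p/2}$. Define
\[
\mathcal P_\ell(\m U)=\argmin_{\m X}\Psi_\ell(\m X),\qquad
\Psi_\ell(\m X)=\sum_{\ell'\ge\ell}f_{\ell'}(\m X)+\frac{\Lambda_{\ell-1}}2\|\m X-\m U\|^2 .
\]
Each $\Psi_\ell$ is $\bar\Lambda$-smooth. Each $\mathcal P_\ell$ is a proximal map, so it is nonexpansive, and it fixes $\m0$. The map $\mathcal P_{J+1}$ is the identity, and we need $\mathcal P_1(\m G)$.

Let $M_\ell=\ee^{p^3+(\ell-1)p}$, which is at most $\ee^{p^3+p^2}$ for $\ell\le J+1$. By downward induction on $\ell$, we construct a routine that computes $\mathcal P_\ell(\m U)$ to error $1/M_\ell$ whenever $\|\m U\|\le M_\ell$.

\textit{Step 1: Exact iteration.} Write $\mu=\Lambda_{\ell-1}$, $\Lambda=\Lambda_\ell$, $\alpha=\sqrt{\mu/\Lambda}$, and $\m X^*=\mathcal P_\ell(\m U)$. The function $\phi=f_\ell+\frac\mu2\|\cdot-\m U\|^2$ is $\mu$-strongly convex and $\Lambda$-smooth. Starting from $\m X=\m V=\m0$, use the accelerated proximal gradient step
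\begin{equation}\label{eq:fista}
\m W=\frac{\m X+\alpha\m V}{1+\alpha},\qquad
\m X^+=\mathcal P_{\ell+1}\Big(\m W-\frac{\nabla\phi(\m W)}\Lambda\Big),\qquad
\m V^+=\m X+\frac{\m X^+-\m X}\alpha .
\end{equation}
Let $E=\Psi_\ell(\m X)-\Psi_\ell(\m X^*)+\frac\mu2\|\m V-\m X^*\|^2$. We recall the standard argument~\cite[Ch.~10]{beck} that $E^+\le(1-\alpha)E$ from every state.

The point $\m X^+$ minimizes the $\Lambda$-strongly convex upper model of $\Psi_\ell$ obtained by expanding $\phi$ at $\m W$. Hence, for every $\m C$,
\[
\Psi_\ell(\m X^+)+\frac\Lambda2\|\m C-\m X^+\|^2\le\Psi_\ell(\m C)+\frac{\Lambda-\mu}2\|\m C-\m W\|^2 .
\]
Take $\m C=(1-\alpha)\m X+\alpha\m X^*$. Then $\m C-\m X^+=\alpha(\m X^*-\m V^+)$ and $\m C-\m W=\frac\alpha{1+\alpha}[(\m X^*-\m V)+\alpha(\m X^*-\m X)]$. Convexity of the squared norm and strong convexity of $\Psi_\ell$ give
\begin{align*}
\frac{\Lambda-\mu}2\|\m C-\m W\|^2&\le\frac\mu2(1-\alpha)\big(\|\m X^*-\m V\|^2+\alpha\|\m X^*-\m X\|^2\big),\\
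\Psi_\ell(\m C)&\le(1-\alpha)\Psi_\ell(\m X)+\alpha\Psi_\ell(\m X^*)-\frac\mu2\alpha(1-\alpha)\|\m X^*-\m X\|^2 .
\end{align*}
Adding these proves $E^+\le(1-\alpha)E$.

\textit{Step 2: Errors.} Evaluate $\nabla f_\ell$ and $\mathcal P_{\ell+1}$ to error $1/M_{\ell+1}$ each. This perturbs $\m X^+$ by some $\xi\le2/M_{\ell+1}$, and $\m V^+$ by $\xi/\alpha$. Smoothness gives $\|\nabla\Psi_\ell\|^2\le2\bar\Lambda(\Psi_\ell-\min\Psi_\ell)$, so $\sqrt{\Psi_\ell-\min\Psi_\ell}$ is $\sqrt{\bar\Lambda/2}$-Lipschitz. The perturbation therefore changes $\sqrt{E^+}$ by at most $\xi\sqrt{\bar\Lambda}$. Initially $E\le\bar\Lambda M_\ell^2$, and $1/\alpha\le\sqrt{\bar\Lambda}$. After $n$ steps,
\[
\sqrt E\le\ee^{-\alpha n/2}\sqrt{\bar\Lambda}\,M_\ell+4\bar\Lambda/M_{\ell+1}.
\]
Since $\mu\ge1$, both $\m X$ and $\m V$ lie within $\sqrt{2E}$ of $\m X^*$. In particular, $\|\m W\|\le4\sqrt{\bar\Lambda}M_\ell$ at every step. The gradient step in~\eqref{eq:fista} is nonexpansive and maps $\m0$ to $\mu\m U/\Lambda$. The argument of $\mathcal P_{\ell+1}$ thus has norm at most $6\sqrt{\bar\Lambda}M_\ell\le M_{\ell+1}$, so every call is within its allowed range.

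After $n_\ell=\lceil6p^3/\alpha\rceil$ steps, both terms in the last display are at most $1/(4M_\ell)$. Hence $\|\m X-\m X^*\|\le1/M_\ell$, which completes the induction.

\textit{Step 3: Rounds.} Only gradient evaluations require communication. We have $n_1=\tO(\sqrt{\theta/\gamma})$, and $n_\ell=6p^7\le K$ for $\ell\ge2$. The gradient of $f_\ell$ is therefore evaluated at most $n_1K^{\ell-1}$ times. Each evaluation takes $\tO(1/(\theta K^{\ell-1}))$ rounds. The total is $\tO(Jn_1/\theta)=\tO(1/\sqrt{\theta\gamma})$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}

\textit{Step 1: Distances.} Suppose that $\gamma\le\gs$. We show that any two devices are joined by a path of retained links with
\begin{equation}\label{eq:diam}
\sum_{e\ \text{on the path}}\frac1{q_e}\le D_\gamma:=\frac{6\log_2N}{\sqrt{\theta\gamma}} .
\end{equation}
The proof is the ball-growing argument of Alon and Milman~\cite{am}. Give each retained link the length $q_e^{-1/2}$, and put $\varrho=\sqrt{8/\gamma}$. For a nonempty set $S$ of devices, let $z_i=\max\{\varrho-\mathrm{dist}(i,S),0\}$ and $S'=\{i:z_i>0\}$. On every retained link, $q_e(z_i-z_j)^2\le1$. If $|S'|\le N/2$, the feasibility of $\m a^\circ$ and~\eqref{eq:comp} give
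\[
|S'|\ge\m z^\top\m L(\m a^\circ)\m z\ge\frac\gamma2\m z^\top\bPi\m z
\ge\frac\gamma2\,\varrho^2\,\frac{|S|(N-|S'|)}N\ge2|S| .
\]
Every ball of radius $\varrho\log_2N$ therefore contains more than $N/2$ devices, and any two such balls meet. Since $1/q_e\le\theta^{-1/2}q_e^{-1/2}$, this proves~\eqref{eq:diam}.

\textit{Step 2: The stopping test.} With repetition, link $e$ delivers a message of $\tO(1)$ bits with a fixed delay $\tO(1/q_e)$. Device $1$ floods a token with these delays, for a time $\tO(D_\gamma)$ that covers every path satisfying~\eqref{eq:diam}. Each device reached takes a first sender as its parent. On the reversed schedule, the tree sums the quantities $1$, $\m G_i$, $\|\m G_i\|^2$, $\|\m H_i\|^2$, and $\lceil u_i\rceil$. If the count is $N$, these sums determine $\widehat\Phi$ exactly. Acceptance is sent down the tree. Devices that receive no acceptance proceed to the next target.

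Lemma~\ref{lem:probe} gives $|\widehat\Phi-\Phi_T|\le\delta\Phi_T+2N$, and $\Theta\ge(9N/\delta)^{14}$. Thus $\Phi_T\le\Theta/9$ implies $\widehat\Phi\le\Theta/2$, which in turn implies $\Phi_T\le\Theta$. By Lemma~\ref{lem:pot} and~\eqref{eq:diam}, every target $\gamma\le\gs$ is accepted. Every accepted target yields feasible weights with gap at least $(1-70\delta)\gamma$.

The first accepted target is at least $(1-\delta)\gs$. The output gap is therefore at least $(1-71\delta)\gs\ge(1-\epsilon)\gs$.

\textit{Step 3: Failure probability.} For one target, the schedule contains at most $N^2\,\tO(1/\gamma)$ bits before repetition. Some $\lambda=\mathcal O(p)$ thus makes the probability of losing any bit at most $\delta\gamma/(2N)$. The probes use fresh signs in each iteration. The probability that Lemma~\ref{lem:probe} fails in some iteration is at most
\[
2(T+1)N^2\ee^{-p}\le\delta\gamma/(2N),
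\]
where we used $T+1\le18p^4$ and~\eqref{eq:par}. Summing over $\gamma=(1-\delta)^s$, $s\ge0$, bounds the total failure probability by $1/N$.

\textit{Step 4: Rounds.} By Lemmas~\ref{lem:oracle} and~\ref{lem:probe} and Step~2, one target takes $\tO(1/\sqrt{\theta\gamma})$ rounds, and
\[
\frac1{\sqrt{\theta\gamma}}=\min\Big\{\frac1{\sqrt{q_0\gamma}},\ \frac1{\sqrt\delta\,\gamma}\Big\}.
\]
The algorithm tries $\mathcal O(\delta^{-1}\log(2/\gs))$ targets, each at least $(1-\delta)\gs$. This gives~\eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

\textit{Step 1: The optimal gap.} Put $\mu=4\sin^2(\pi/(kD))$, so that $16/(kD)^2\le\mu\le4\pi^2/(kD)^2$. Give weight $1/8$ to links in the long direction and weight $1/(8k)$ to all others. The loads are at most $1/2$, so $\m L\preceq\m I$. Since $4\sin^2(\pi/D)\ge16/D^2\ge k\mu$, the smallest nonzero eigenvalue of $\m L$ is $q\mu/8$. Hence $\gs\ge q\mu/8$.

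For any feasible weights, let $\alpha_i\in[0,1]$ be the total weight on the two long-direction links of device $i$. Test $\m L$ on the vector $\exp(2\pi\mathrm i\,x_1/(kD))$, where $x_1$ is the long coordinate. This gives
\begin{equation}\label{eq:test}
1-\rho(\Pbar)\le\frac{q\mu}{2N}\sum_i\alpha_i .
\end{equation}
In particular, $\gs\le q\mu/2$. This proves both bounds on $\gs$.

\textit{Step 2: Information travels slowly.} Let $R\le1/(33k^2\sqrt{q\gs})$ be the number of rounds. Since $D\le4h$, Step~1 gives $R\le h/(4\ee kq)$. Let $\mathcal B_i$ be the event that some walk of $h$ links ending at $i$ has its links up in strictly increasing rounds, all at most $R$. Then
\[
\Pr(\mathcal B_i)\le(2k)^h\binom Rhq^h\le\Big(\frac{2\ee kqR}h\Big)^h\le2^{-h}\le\frac1k .
\]

\textit{Step 3: Directions are locally indistinguishable.} Assign the indices uniformly at random. If a device has not output nonnegative weights of sum at most one by round $R$, regard its weights as zero. Define $\alpha_i$ from the output of device $i$.

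The event $\mathcal B_i$ is determined by the link states in the ball of radius $h$ around $i$. Outside $\mathcal B_i$, the output of $i$ is determined by the indices, random choices, and link states in that ball. Since $D=2h+2$, the ball is isomorphic to a ball in $\mathbb Z^k$. The joint law of these data and the event $\mathcal B_i$ are invariant under permutations of the coordinates. On the complement of $\mathcal B_i$, each of the $k$ directions thus receives the same expected weight. Therefore
\[
\mathbb E[\alpha_i]\le\frac1k+\Pr(\mathcal B_i)\le\frac2k .
\]
By Markov's inequality, $N^{-1}\sum_i\alpha_i\le4/k$ with probability at least $1/2$. On this event,~\eqref{eq:test} bounds the gap of any feasible output by $2q\mu/k\le16\gs/k$. Averaging over the indices gives an assignment with the stated property. \hfill$\square$

\end{document}
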